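# Risk-Sensitive Reinforcement Learning with Human Feedback: A Near-Optimal Black-Box Interface for Convex Reward Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A preference-to-reward interface turns human comparisons into reward labels for an existing reinforcement learning solver. For static Conditional Value-at-Risk (CVaR) at level $\alpha$, Ni and Lai state a query complexity of $\tilde{\mathcal O}(d/(\beta^2\epsilon^2\alpha^2))$, where $d$ is an eluder dimension and $\beta$ is a lower bound on the slope of the link function. The best proved bound we know for labels of accuracy $g$ is $\tilde{\mathcal O}(d^2/(\beta^2g^2))$. We give an interface that uses $\tilde{\mathcal O}(d/(\beta^2g^2))$ comparisons for every convex reward class, with polylogarithmic dependence on the number of labels. The solver may be fully adaptive, provided it sees only the labels. If it tolerates errors of size $g$, it keeps its sample complexity. For a union of $M$ convex classes, the bound grows by a factor $\min\{d,1+\ln M\}$. Both rates are worst-case optimal up to logarithms, which also shows that the bound of Ni and Lai cannot hold for arbitrary classes. With convex classes and state-action comparisons, $\tilde{\mathcal O}(dH^2/(\beta^2\epsilon^2))$ comparisons suffice for average CVaR regret $\epsilon$ in horizon-$H$ low-rank MDPs with a finite model class. Here $\alpha$ enters only through logarithms.**

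***Index Terms*—reinforcement learning, CVaR, human feedback, query complexity, eluder dimension**

## I. Introduction

Reinforcement learning (RL) algorithms are usually built around a numerical reward. In many tasks no such signal exists, and the most a person can reliably provide is a comparison of two outcomes. RL with human feedback (RLHF) learns from these comparisons [1]. Each comparison takes human time, so their number, the query complexity, is a cost separate from the number of episodes.

When rare bad outcomes matter, the expected return is replaced by a risk measure such as CVaR [2]. Sample-efficient CVaR solvers exist for numerical rewards [3], [4], and one would like to reuse them unchanged. The P2R interface of Wang, Liu and Jin [5, Theorem 4] supplies labels of accuracy $g$ using $\tilde{\mathcal O}(d^2/(\beta^2g^2))$ comparisons. Ni and Lai [6] adapt P2R to static CVaR with $g$ of order $\epsilon\alpha$. Their Theorem III.4 states the bound $\tilde{\mathcal O}(d/(\beta^2\epsilon^2\alpha^2))$, and the conference paper does not include its proof.

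In this work, we construct an interface with query complexity
$$\tilde{\mathcal O}\left(\frac{d\,\kappa}{\beta^2g^2}\right),\qquad \kappa=\min\{d,\,1+\ln M\},$$
where the reward class is a union of $M\le\infty$ convex sets. Here $d$ is the eluder dimension of the centered class, at a scale logarithmically smaller than $g$. The interface compares only items submitted by the solver, against a fixed reference. For convex classes it improves on P2R by a factor of $d$. We also show that the label accuracy need not shrink with $\alpha$, and we apply this to tabular MDPs and, with state-action comparisons, to low-rank MDPs. Lower bounds for the linear link show that neither $d$ nor $\kappa$ can be removed. Thus a rate linear in $d$ is achievable for convex classes and impossible in general.

**Related Work:** The closest results are [5] and [6]. Risk-sensitive RLHF has also been studied for iterated CVaR [7], quantile objectives [8] and corrupted feedback [9], and preference bandits with general classes are treated in [10]. These four papers bound regret with a comparison in every round. For linear classes and inputs fixed in advance, label complexity linear in the dimension is known [11]. An RL solver, however, chooses its inputs from the labels it has received.

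Our construction uses several known ideas: estimating linear functionals over convex sets and their unions [12], [13], randomized multilevel debiasing [14], halving [15], and pairing a median predictor with a noisy threshold [16]. Van den Brand et al. [17] handle adaptive inputs to graph data structures by simulating an output whose law does not depend on the hidden randomness. We follow that principle. The new step is a simulation whose number of expensive rounds is proportional to the predictor's mistake bound. Our low-rank solver combines optimistic maximum likelihood [18], coverability [19], and error thresholding in the spirit of [20].

Section II fixes the model. Section III gives the interface and the main theorem. Section IV treats tabular and low-rank MDPs, Section V gives lower bounds, and Section VI concludes. Longer proofs are in the appendices.

## II. Preliminaries

### A. Episodic MDPs and CVaR Optimization

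The MDP has a finite or countable state space, $A$ actions, horizon $H$, a fixed initial state and kernels $\mathbb P^\star=(\mathbb P_h^\star)_{h\le H}$. In the tabular case there are $S$ states. Rewards $r_h(s,a)\in[0,1]$ are deterministic, and the reward of a trajectory is their sum. Policies may be randomized and history-dependent. For $\alpha\in(0,1]$,
$$\mathrm{CVaR}_\alpha(X)=\sup_{b\in\mathbb R}\{b-\alpha^{-1}\mathbb E(b-X)^+\}.\tag{1}$$
Let $V(\pi;\mathbb P,r)$ be the CVaR of the return of $\pi$ in the model $(\mathbb P,r)$. A policy is $\epsilon$-optimal if its value in the true model is within $\epsilon$ of the best value.

The following elementary lemma shows that $1/\alpha$ amplifies only the probability of a large error.

**Lemma II.1.** *If $X,X'$ take values in an interval of length $R$ and $\Pr(|X-X'|>u)\le p$, then*
$$|\mathrm{CVaR}_\alpha(X)-\mathrm{CVaR}_\alpha(X')|\le u+Rp/\alpha.$$

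*Proof.* Let $E=\{|X-X'|>u\}$. Then $(b-X)^+\ge(b-u-X')^+-R\mathbf 1_E$. Substitute this in (1), and then exchange $X$ and $X'$. ∎

### B. Online RLHF

An *item* $x$ is a trajectory under trajectory-based preference, and a triple $(h,s,a)$ under $(s,a)$-preference. Given items $x,x'$, the oracle returns an independent draw from $\mathrm{Ber}(\sigma(r^\star(x)-r^\star(x')))$.

**Assumption II.2.** The reward $r^\star$ belongs to a known class $\mathcal R$. The link $\sigma:[-H,H]\to[0,1]$ is known and continuous, with $\sigma'\ge\beta>0$ on $(-H,H)$.

As in [5], [6], a reference item $x_0$ is fixed beforehand. We work with the centered class $\mathcal F=\{r-r(x_0):r\in\mathcal R\}$ and with $f^\star=r^\star-r^\star(x_0)$. Centering shifts all policy values by the same constant.

A *solver* interacts with the MDP and submits at most $T$ items, one at a time. The *interface* returns a numerical label for each item. The solver sees these labels, but it does not see which comparisons are made or their outcomes.

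**Definition II.3 (Robust solver).** A solver is $(\epsilon,g)$-robust if it outputs an $\epsilon$-optimal policy with probability at least $1-\delta$ under every labeling rule that stays within $g$ of $f^\star$. The rule may be randomized and history-dependent.

This is [5, Definition 3] with the history dependence made explicit. The labels of P2R also depend on the history.

### C. Function Approximation

For a list $Z=(z_1,\dots,z_k)$, write $f(Z)=(f(z_1),\dots,f(z_k))$.

**Definition II.4 (Eluder dimension [21], as used in [5], [6]).** An item $x$ is $\eta$-independent of $Z$ if some *witness pair* $f,f'\in\mathcal F$ satisfies $\|f(Z)-f'(Z)\|_2\le\eta$ and $|f(x)-f'(x)|\ge\eta$. The dimension $\dim_E(\mathcal F,\eta)$ is the greatest length of a sequence in which, for some common $\eta'\ge\eta$, each item is $\eta'$-independent of its predecessors.

Given a scale $\eta\in(0,H]$, put
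$$d=\max\{1,\dim_E(\mathcal F,\eta)\}<\infty,\qquad B=\lceil 8H\sqrt d/\eta\rceil,\qquad\kappa=\min\{d,1+\ln M\}.$$
Here $M$ is the least number of convex sets whose union is $\mathcal F$, with $M=\infty$ if there is no finite such family. A convex class $\mathcal R$ has $\kappa=1$. For linear classes with bounded features and parameters, $d$ is at most the number of parameters, up to logarithms [21].

For $k\le d$, the *grid* divides $[-H,H]^k$ into $B^k$ equal cubes. Each cube has diameter at most $\eta/4$.

**Lemma II.5.** *$\mathcal F$ has an $\eta$-net $\mathcal N\subseteq\mathcal F$ in the supremum norm with $|\mathcal N|\le B^d$.*

*Proof.* Starting from the empty list, append $\eta$-independent items to $Z$ until none remains. Then $|Z|\le d$. Two functions whose vectors $f(Z)$ lie in the same grid cube differ by less than $\eta$ everywhere. Keep one function from each occupied cube. ∎

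Unless stated otherwise, $\tilde{\mathcal O}$ hides factors polylogarithmic in $T,H,d,1/\eta$ and $1/\delta$.

## III. Risk-Sensitive RLHF with a Screened Interface

P2R stores about $d$ items and keeps the sum of their squared errors below $g^2$. It therefore measures each one to accuracy $g/\sqrt d$, which costs a second factor of $d$. We measure each stored item only to accuracy about $g$ and let the errors cancel.

The resulting estimator, the *screen*, is reliable on items chosen independently of its noise. To preserve this independence, we never return its estimates as labels. We use it only to decide when a separate predictor should be checked.

### A. The Screen

Compare $x$ with $x_0$ a total of $n$ times, let $\bar o$ be the average outcome, and set $Y_n(x)=\arg\min_{y\in[-H,H]}|\sigma(y)-\bar o|$. Since $|Y_n(x)-f^\star(x)|\le|\bar o-\sigma(f^\star(x))|/\beta$,
$$\mathbb E(Y_n(x)-f^\star(x))^2\le\frac1{4\beta^2n},\qquad \Pr(|Y_n(x)-f^\star(x)|>u)\le2e^{-2n\beta^2u^2}.\tag{2}$$

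This estimate is biased, and biases need not cancel across items. Put $J=\lceil\log_2(2d)\rceil$ and $n_0=\lceil256J/(\beta\eta)^2\rceil$, and define
$$W(x)=Y_{n_0}(x)+\sum_{j=1}^J2^jI_j\big(Y_{2^jn_0}(x)-Y_{2^{j-1}n_0}(x)\big).\tag{3}$$
The $I_j\sim\mathrm{Ber}(2^{-j})$ are independent. Every $Y$ in (3) uses fresh comparisons, and term $j$ is computed only if $I_j=1$. Let $m$ be the smallest odd integer that is at least $4\ln(TB\min\{M,B^d\}/\delta)$.

**Algorithm 1** Screen

*Initialization:* $Z$ is the empty list. *On input $x$:*

1. While $x$ is $\eta$-independent of $Z$, append $x$ to $Z$ and store $m$ independent copies of $W(x)$. The stored values form vectors $W^1,\dots,W^m\in\mathbb R^{|Z|}$.
2. Cover $\mathcal F$ by *pieces*. If $M\le B^d$, use its $M$ convex sets. Otherwise, group the functions by the grid cube containing $f(Z)$.
3. For each piece and each integer $j$, form the closed convex hull of $\{f(Z): f\text{ in the piece},\ j\eta\le f(x)<(j+1)\eta\}$. A nonempty hull is a *cell* of level $j$. Two cells are *rivals* if their levels differ by at least two.
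4. For each pair of rivals, fix a separating hyperplane at distance at least $\eta/4$ from both, without looking at the stored values. The cell whose side contains most of $W^1,\dots,W^m$ wins. Points on the hyperplane count for one fixed side.
5. Return $j\eta$, where $j$ is the level of a cell that beats all its rivals. Return $0$ if there is no such cell.

**Lemma III.1.** *Under Assumption II.2, Algorithm 1 is well defined. On any fixed sequence of at most $T$ items, with probability at least $1-2\delta$, every output is within $2\eta$ of $f^\star$ and at most $6Jdmn_0$ comparisons are made.*

The proof is in Appendix A.

### B. The Interface

Given a label accuracy $g\in(0,H]$, set
$$L=\lceil\log_2(2T)\rceil,\qquad\eta=\frac g{7L},\qquad n_1=\left\lceil\frac{\ln(2T/\delta)}{2\beta^2\eta^2}\right\rceil.\tag{4}$$

**Algorithm 2** CVaR-HF-SCREEN

*Initialization:* $\mathcal B\leftarrow\mathcal N$. An item submitted again receives its earlier label. *On the $t$-th new item $x_t$:*

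1. Let $u_t$ be a median of $(f(x_t))_{f\in\mathcal B}$, or $0$ if $\mathcal B$ is empty.
2. Draw a fresh threshold $\theta_t\in\{6\eta,12\eta,\dots,6L\eta\}$ with $\Pr(\theta_t\le6i\eta)=2^{i-L}$ for $i=1,\dots,L$.
3. Obtain an estimate $\tilde f_t$ for $x_t$ from Algorithm 1. If $|\tilde f_t-u_t|\le\theta_t-3\eta$, return $u_t$.
4. *Audit:* compute $y_t=Y_{n_1}(x_t)$ from fresh comparisons. If $|y_t-u_t|\le\theta_t$, return $u_t$.
5. *Correction:* set $\mathcal B\leftarrow\{f\in\mathcal B:|f(x_t)-y_t|\le2\eta\}$ and return $y_t$.

An audit that finds no error returns the same label as a skipped audit, so it reveals nothing to the solver. To use this, we define the *ideal run*, in which step 3 is deleted and every new item is audited. The ideal run does not involve the screen.

**Lemma III.2.** *Under Assumption II.2, for any solver, the ideal run satisfies the following with probability at least $1-2\delta$:*

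1. *$|y_t-f^\star(x_t)|\le\eta$ for all $t$.*
2. *Every label is within $g$ of $f^\star$.*
3. *At most $3d\log_2B+3\ln(2/\delta)$ rounds have $\theta_t<|f^\star(x_t)-u_t|+5\eta$.*

With high probability, Algorithm 2 reproduces the ideal run exactly while auditing only rounds counted in part 3. This gives our main result.

**Theorem III.3.** *Suppose Assumption II.2 holds, and let $d,\kappa$ be taken at the scale $\eta$ in (4). For any solver that adaptively submits at most $T$ items and sees only their labels, with probability at least $1-4\delta$, every label of Algorithm 2 is within $g$ of $f^\star$ and the number of comparisons is at most*
$$6Jdmn_0+3\big(d\log_2B+\ln(2/\delta)\big)n_1=\tilde{\mathcal O}\left(\frac{d\,\kappa}{\beta^2g^2}\right).$$
*For convex $\mathcal R$, this is $\tilde{\mathcal O}(d/(\beta^2g^2))$. If the solver is $(\epsilon,g)$-robust and uses $C$ episodes, then with probability at least $1-5\delta$ it outputs an $\epsilon$-optimal policy using $C$ episodes and this many comparisons.*

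Lemma III.2 and Theorem III.3 are proved in Appendix B. We next relate $g$ to the CVaR accuracy.

**Proposition III.4.** *Let $g=\epsilon$ for trajectory-based preference and $g=\epsilon/H$ for $(s,a)$-preference. Suppose that, under every labeling rule with error at most $g$, a solver outputs with probability at least $1-\delta$ a policy that is $\epsilon$-optimal for some reward $\hat f$ with $\|\hat f-f^\star\|_\infty\le g$. Then the solver is $(3\epsilon,g)$-robust, whatever the value of $\alpha$. The query complexity in Theorem III.3 is $\tilde{\mathcal O}(d\kappa/(\beta^2\epsilon^2))$ or $\tilde{\mathcal O}(d\kappa H^2/(\beta^2\epsilon^2))$, respectively.*

*Proof.* Returns under $\hat f$ and $f^\star$ differ by at most $\epsilon$. Apply Lemma II.1 with $p=0$ to the output policy and to any competing policy. ∎

**Remark III.5.** The corresponding tolerances in [6] are $\epsilon\alpha$ and $\epsilon\alpha/H$. Our hypothesis on the solver is a real restriction. For trajectories and the full tabular class, Proposition V.3 implies that it can hold only if the factors polylogarithmic in $T$ account for a factor $H$. The results of Section IV need no robustness hypothesis.

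## IV. Risk-Sensitive RLHF with Tabular and Low-Rank MDPs

### A. Tabular MDPs

If the oracle accepts items that have not been executed, all labels can be collected before the solver starts. The screen alone then suffices.

**Theorem IV.1.** *Suppose Assumption II.2 holds, $\epsilon\le H$, and the oracle accepts every item of a tabular MDP. Let Alg be any solver that, for each known reward in $\mathcal R$, finds an $\epsilon$-optimal policy in $C$ episodes with probability at least $1-\delta$. Then, with probability at least $1-3\delta$, a $2\epsilon$-optimal policy can be learned using $C$ episodes and*

- *$\tilde{\mathcal O}(d(H+\kappa)/(\beta^2\epsilon^2))$ trajectory comparisons, with $\eta=\epsilon/8$, or*
- *$\tilde{\mathcal O}(d\kappa H^2/(\beta^2\epsilon^2))$ state-action comparisons, with $\eta=\epsilon/(8H)$.*

*The hidden factors are polylogarithmic in $S,A,H,d,1/\epsilon,1/\delta$ and do not involve $\alpha$.*

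*Proof.* Run Algorithm 1 on all $T\le(SA)^H$ trajectories, or on all $T=SAH$ triples. The cost in Lemma III.1 is linear in $m$, and $m=\mathcal O(\ln T+\kappa\ln B+\ln(1/\delta))$. This gives the stated counts.

Choose $\hat r\in\mathcal R$ whose centered version is within $2\eta$ of every output. On the event of Lemma III.1, $r^\star$ is such a choice, so the centered version of $\hat r$ is within $4\eta$ of $f^\star$. The centered returns then differ by at most $\epsilon/2$. Run Alg on $\hat r$ and apply Lemma II.1. ∎

**Example IV.2.** The class of all step-independent tabular rewards is convex. Under $(s,a)$-preference it has $d\le2SA$, since a pair occurs at most twice in an independent sequence. Theorem IV.1 gives $\tilde{\mathcal O}(SAH^2/(\beta^2\epsilon^2))$ comparisons. This is the bound of [6, Proposition III.5] without the factor $\alpha^{-2}$.

### B. Low-Rank MDPs

With infinitely many states, the items cannot all be labeled in advance, and we use the adaptive guarantee. Suppose $\mathbb P_h^\star(s'|s,a)=\langle\psi_h(s'),\phi_h(s,a)\rangle$ with unknown features of dimension $d_{\rm rank}$. Suppose also that every $\mathbb P_h^\star$ lies in a known finite class $\mathcal P$.

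We use $(s,a)$-preference and run Algorithm 2 with $g=\epsilon/(4H)$ and $T=HK$, where $\epsilon\le H$. Put $\lambda=\ln(H|\mathcal P||\mathcal N|/\delta)$ and $\Gamma=2Ad_{\rm rank}$.

**Algorithm 3** Optimistic CVaR solver

*For episodes $k=1,\dots,K$:*

1. Let $\mathcal P_{k,h}$ contain the kernels in $\mathcal P$ whose log-likelihood on the past step-$h$ transitions is within $\lambda$ of the maximum.
2. Let $\mathcal G_k$ contain the functions in $\mathcal N$ that are within $2g$ of all past labels.
3. Choose $(\pi_k,\mathbb P_k,f_k)$ maximizing $V(\pi;\mathbb P,f)$ over all policies, $\mathbb P\in\prod_h\mathcal P_{k,h}$ and $f\in\mathcal G_k$. If $\mathcal G_k$ is empty, choose any policy.
4. Execute $\pi_k$ and submit the $H$ visited triples.

Define $\mathrm{Regret}(K)=\sum_{k\le K}[\sup_\pi V(\pi;\mathbb P^\star,r^\star)-V(\pi_k;\mathbb P^\star,r^\star)]$.

**Theorem IV.3.** *In this setting, under Assumption II.2, with probability at least $1-7\delta$, at most $\tilde{\mathcal O}(d\kappa H^2/(\beta^2\epsilon^2))$ comparisons are made and*
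$$\mathrm{Regret}(K)\le\epsilon K+\frac{8H^2}{\alpha}\Big(\Gamma+2\sqrt{\Gamma\lambda K\ln(K+1)}\Big).$$

The proof is in Appendix C. The average regret falls to $2\epsilon$ at a value of $K$ of order $H^4\Gamma\lambda/(\alpha\epsilon)^2$, up to logarithms. The risk level and the dynamics affect the number of comparisons only through $\log K$. The low-rank algorithm of [6], which uses trajectory feedback, makes a comparison in every episode. We do not claim that our transition term is optimal.

## V. Lower Bounds

In this section the link is $\sigma(u)=1/2+\beta u$ with $\beta\le1/(4H)$. It satisfies the assumptions of [5] and [6]. A procedure makes at most $Q$ comparisons, and must succeed with probability at least $3/4$ for every reward in the class. Proofs are in Appendix D.

The linear dependence on the eluder dimension is necessary for every symmetric convex class.

**Theorem V.1.** *Let $\mathcal F$ be convex and centrally symmetric, and let $n=\dim_E(\mathcal F,6g)\le T$. Any interface that labels to accuracy $g$, and compares only $x_0$ and items already submitted, has $Q\ge n/(3456\beta^2g^2)$.*

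For example, take $H=1$, fix $r(x_0)=1/2$, and let the rewards of $n$ other actions range freely over $[0,1]$. The dimension is between $n$ and $2n$ at every scale up to $1$. Theorems III.3 and V.1 then match up to logarithms for $g\le1/6$.

The factor $\kappa$ is also necessary, even for learners that are not interfaces.

**Theorem V.2.** *Let $n$ be a sufficiently large integer, $8\ln n\le k\le n$, and $\epsilon\le1/5$. There is a reward class on the MDP with $S=H=1$ and $n^2+1$ actions such that $\mathcal R=\mathcal F$, $|\mathcal R|\le e^{2k}$, and the eluder dimension is at most $400n$ at every scale. For this class and every $\alpha$, finding an $\epsilon$-optimal policy requires $Q\ge10^{-6}nk/(\beta^2\epsilon^2)$.*

Labeling all actions to accuracy $\epsilon/2$ solves this problem, so the product $d\kappa$ in Theorem III.3 is tight up to logarithms. Taking $k=n$ with $\alpha,\beta,\epsilon$ fixed gives $Q=\Omega(d^2)$. Hence [6, Theorem III.4] does not hold for all reward classes.

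Finally, a standard change-of-measure argument shows that the powers of $H$ in Theorem IV.1 are needed. It uses the class of all step-dependent tabular rewards, which is convex with $d=\tilde{\mathcal O}(SAH)$.

**Proposition V.3.** *Let $A,H\ge2$ and $\epsilon\le1/5$. For this class and every $\alpha$, there is a known MDP in which finding an $\epsilon$-optimal policy requires $\Omega(SAH^2/(\beta^2\epsilon^2))$ trajectory comparisons, or $\Omega(SAH^3/(\beta^2\epsilon^2))$ state-action comparisons.*

## VI. Conclusion

We have given a black-box interface whose query complexity is linear in the eluder dimension for convex reward classes, against adaptive solvers that see only the labels. We have also determined the worst-case cost of nonconvexity up to logarithms. In our tabular and low-rank applications, the number of comparisons has no polynomial dependence on $1/\alpha$. These guarantees concern episodes and comparisons, and we make no claim about running time.

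## Appendix A: Proof of Lemma III.1

*The algorithm is well defined.* The list $Z$ is an $\eta$-independent sequence, so $|Z|\le d$ and step 1 terminates. After that step, $|f(x)-f'(x)|\ge\eta$ implies $\|f(Z)-f'(Z)\|_2>\eta$. Vectors that generate rival cells are therefore more than $\eta$ apart.

For convex pieces, the generating sets are already convex, so rivals are at distance at least $\eta$. For grid pieces, each cell has diameter at most $\eta/4$, so rivals are at distance at least $\eta/2$. Cells are compact and convex, and hence the hyperplanes in step 4 exist.

*Moments.* Let $v=1/(4\beta^2n_0)\le\eta^2/(1024J)$. The expectation of (3) telescopes to $\mathbb EY_{2^Jn_0}(x)$. By (2), the squared bias of $W(x)$ is at most $2^{-J}v\le v/(2d)$. Term $j$ has second moment at most
$$2^j\cdot2(2^{-j}v+2^{1-j}v)=6v.$$
The terms are independent, so $\mathrm{Var}\,W(x)\le(6J+1)v$.

Since the input sequence is fixed, $Z$ is deterministic and the coordinates of $W^l$ are independent. For any fixed unit vector $w$,
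$$\mathbb E\langle w,W^l-f^\star(Z)\rangle^2\le(6J+1)v+v/2\le8Jv\le\eta^2/128.$$
By Markov's inequality, this projection has magnitude at least $\eta/4$ with probability at most $1/8$.

*Accuracy.* Fix a round and a cell whose generating functions include $f^\star$. Let $j^\star$ be its level. Against any rival, each $W^l$ lies strictly on this cell's side with probability at least $7/8$. By Hoeffding's inequality, the cell loses with probability at most $e^{-2m(3/8)^2}\le e^{-m/4}$.

There are at most $2H/\eta+2\le B$ levels and $\min\{M,B^d\}$ pieces. A union bound shows that, with probability at least $1-\delta$, the chosen cell beats all its rivals in every round. Any cell that beats all its rivals then has level $j$ with $|j-j^\star|\le1$. Thus $|j\eta-f^\star(x)|\le2\eta$.

*Cost.* The first terms in (3) use at most $dmn_0$ comparisons. The remaining cost $X$ is a sum of independent variables $\frac32 2^jn_0I_j$. Each lies in $[0,b]$ with $b=6dn_0$, and $\mathbb EX\le\frac32Jdmn_0$.

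Since $\mathbb Ee^{X/b}\le e^{(e-1)\mathbb EX/b}$, we have $X\le2\mathbb EX+b\ln(1/\delta)$ with probability at least $1-\delta$. Using $m\ge4\ln(1/\delta)$, the total cost is at most $(3J+5/2)dmn_0\le6Jdmn_0$. ∎

## Appendix B: Proofs of Lemma III.2 and Theorem III.3

### A. Proof of Lemma III.2

Part 1 holds with probability at least $1-\delta$, by (2) applied conditionally in each round. On that event, every label has error at most $\theta_t+\eta\le7L\eta=g$. This is part 2.

On the same event, a member of $\mathcal N$ within $\eta$ of $f^\star$ is never removed from $\mathcal B$. In a correction, $|y_t-u_t|>6\eta$, so all surviving values lie strictly on one side of the median. Each correction therefore removes at least half of $\mathcal B$, and there are at most $d\log_2B$ corrections.

For part 3, we first note that for every real $a$,
$$\Pr(\theta_t<a+6\eta)\le2\Pr(\theta_t<a)+1/T.\tag{5}$$
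If $a>6\eta$, moving up one grid point at most doubles the distribution function. If $a\le6\eta$, the left side is at most $\Pr(\theta_t=6\eta)=2^{1-L}\le1/T$.

Put $e_t=|f^\star(x_t)-u_t|$, which is determined before $\theta_t$ is drawn. Define
$$F_t=\mathbf 1\{\theta_t<e_t+5\eta\},\qquad G_t=\mathbf 1\{\theta_t<e_t-\eta\},$$
with both equal to zero after the solver stops. By (5), the conditional mean of $1+F_t/2-G_t$ is at most $1+1/(2T)$. Since $G_t\le F_t$, this variable equals $(3/2)^{F_t}3^{-G_t}$. Consequently,
$$\mathbb E\big[(3/2)^{\sum_tF_t}\,3^{-\sum_tG_t}\big]\le e^{1/2}<2.$$
By Markov's inequality, with probability at least $1-\delta$,
$$\sum_tF_t\le\frac{(\ln3)\sum_tG_t+\ln(2/\delta)}{\ln(3/2)}\le3\sum_tG_t+3\ln(2/\delta).$$
On the event of part 1, $G_t=1$ implies $|y_t-u_t|\ge e_t-\eta>\theta_t$, so round $t$ is a correction. Hence $\sum_tG_t\le d\log_2B$, which proves part 3. ∎

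### B. Proof of Theorem III.3

*Coupling.* Generate each comparison of $x$ with $x_0$ as $\mathbf 1\{U\le\sigma(f^\star(x))\}$, where $U$ is uniform on $[0,1]$. Draw all randomness in advance, in two independent parts:

- $\omega$ contains the randomness of the solver and the MDP, the thresholds, and $n_1$ audit uniforms for each round;
- $\zeta$ contains the indicators and uniforms of the screen, indexed by position in $Z$.

The ideal run, including its items $x_1^\circ,x_2^\circ,\dots$, is a function of $\omega$ alone. Let $\tilde f_t^\circ$ be the outputs of the screen on these items, using $\zeta$. Conditional on $\omega$, the sequence is fixed, so Lemma III.1 applies. With probability at least $1-4\delta$, the conclusions of Lemmas III.1 and III.2 hold together. We work on this event.

*The two runs agree.* We show by induction that Algorithm 2, run with $(\omega,\zeta)$, has the same items, labels and sets $\mathcal B$ as the ideal run. Suppose this holds before round $t$. The solver has received the same labels, so it submits $x_t=x_t^\circ$. The values $u_t,\theta_t$ agree, and $\tilde f_t=\tilde f_t^\circ$.

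If Algorithm 2 audits, it obtains the ideal run's $y_t$ and acts identically. If it does not audit, the ideal run's $y_t$ satisfies
$$|y_t-u_t|\le|y_t-\tilde f_t|+|\tilde f_t-u_t|\le3\eta+(\theta_t-3\eta)=\theta_t.$$
Both runs then return $u_t$ and leave $\mathcal B$ unchanged. This completes the induction, so all labels are within $g$ of $f^\star$.

*Cost.* An audit implies
$$\theta_t-3\eta<|\tilde f_t-u_t|\le|f^\star(x_t)-u_t|+2\eta.$$
Part 3 of Lemma III.2 therefore bounds the number of audits. Each costs $n_1$ comparisons, and adding the cost of the screen gives the stated bound. Its order follows from $m=\mathcal O(\kappa\ln B+\ln(T/\delta))$ and $\beta\eta\le\beta H\le1/2$.

*Robust solvers.* Clipping each label to $[f^\star(x)-g,f^\star(x)+g]$ gives a rule allowed by Definition II.3. The solver fails under this rule with probability at most $\delta$. On the event above, clipping changes nothing. ∎

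## Appendix C: Proof of Theorem IV.3

Theorem III.3 gives the query bound and the label accuracy with probability at least $1-4\delta$.

*Confidence sets.* Fix $h$ and $P\in\mathcal P$. For $x=(h,s,a)$, let $\Delta_P(x)$ be the total variation distance between $P(\cdot|s,a)$ and $\mathbb P_h^\star(\cdot|s,a)$. Let $x_{j,h}$ be the triple visited at step $h$ of episode $j$. Let $\Lambda_k$ be the likelihood ratio of $P$ to $\mathbb P_h^\star$ before episode $k$. For $f\in\mathcal N$, put
$$\ell(x)=\max\{\Delta_P(x),\ \mathbf 1\{|f(x)-f^\star(x)|>3g\}\}.$$
The following are nonnegative supermartingales starting at one:
$$\Lambda_k,\qquad\sqrt{\Lambda_k}\,\exp\Big(\tfrac12\sum_{j<k}\Delta_P(x_{j,h})^2\Big),\qquad\exp\Big(\sum_{j<k}\big(\tfrac12\mathbb E_{\pi_j}\ell^2-\ell(x_{j,h})^2\big)\Big).$$
Here $\mathbb E_{\pi_j}$ is over the step-$h$ triple in the true MDP. The second process uses $\sum_s\sqrt{p(s)q(s)}\le\sqrt{1-\mathrm{TV}(p,q)^2}$. The third uses $e^{-y}\le1-y/2$ on $[0,1]$.

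By Ville's inequality and a union bound over $h,P,f$, all these processes stay below $e^\lambda$ with probability at least $1-3\delta$. The first bound gives $\mathbb P_h^\star\in\mathcal P_{k,h}$. Every $P\in\mathcal P_{k,h}$ has $\Lambda_k\ge e^{-\lambda}$, so the second gives $\sum_{j<k}\Delta_P(x_{j,h})^2\le3\lambda$.

Every $f\in\mathcal G_k$ is within $3g$ of $f^\star$ on all past triples. Write $\ell_{k,h}$ for the function $\ell$ of the model chosen in episode $k$. The third bound then gives
$$\sum_{j<k}\mathbb E_{\pi_j}\ell_{k,h}^2\le8\lambda.\tag{6}$$

*One episode.* A net point within $\eta\le g$ of $f^\star$ belongs to $\mathcal G_k$. Hence
$$V(\pi_k;\mathbb P_k,f_k)\ge\sup_\pi V(\pi;\mathbb P^\star,f^\star)-Hg.$$
Couple the trajectories of $\pi_k$ under $\mathbb P_k$ and $\mathbb P^\star$ maximally at each step. Except with probability $2\sum_h\mathbb E_{\pi_k}\ell_{k,h}$, they coincide and their returns under $f_k$ and $f^\star$ differ by at most $3Hg$. By Lemma II.1 with $R=2H$, the regret of episode $k$ is at most
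$$4Hg+\frac{4H}\alpha\sum_h\mathbb E_{\pi_k}\ell_{k,h}.\tag{7}$$

*Summation.* Fix $h$. The step-$h$ state distributions of all policies span a space of dimension at most $d_{\rm rank}$. Choose a basis $(\nu_i)$ among them whose absolute determinant is at least half the supremum. By Cramer's rule, every such distribution has coefficients of magnitude at most two in this basis (a barycentric spanner [22]).

The measure $\mu(s,a)=2\sum_i\nu_i(s)$ has mass at most $\Gamma$. The law of $(s_h,a_h)$ under $\pi_k$ has a density $w_k\in[0,1]$ with respect to $\mu$. Put $U_k=\sum_{j<k}w_j$.

At each point, $\sum_kw_k\mathbf 1\{U_k<1\}\le2$. Where $U_k\ge1$, we have $w_k^2/U_k\le2\ln(U_{k+1}/U_k)$, and these terms sum to at most $2\ln(K+1)$. By Cauchy–Schwarz and (6),
$$\sum_k\int w_k\ell_{k,h}\,d\mu\le2\Gamma+\sqrt{2\Gamma\ln(K+1)}\,\sqrt{8\lambda K}.$$
Summing (7) over $k$ and using $4Hg=\epsilon$ proves the theorem. ∎

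## Appendix D: Proofs of the Lower Bounds

All comparison probabilities lie in $[1/4,3/4]$. Changing the reward by a function $q$ therefore changes one comparison of $x,x'$ by KL divergence at most
$$6\beta^2(q(x)-q(x'))^2\le12\beta^2(q(x)^2+q(x')^2).\tag{8}$$
We use the chain rule, data processing and Pinsker's inequality [23], together with $\mathrm{CVaR}_\alpha(X)\le\mathbb EX$.

### A. Proof of Theorem V.1

Let $f_0$ be the center of $\mathcal F$. Take an independent sequence $x_1,\dots,x_n$ at a scale $\eta'\ge6g$. Multiply the difference of the $i$-th witness pair by a scalar of magnitude at most $3g/\eta'\le1/2$ to obtain $q_i$ with
$$q_i(x_i)=3g,\qquad\sum_{j<i}q_i(x_j)^2\le9g^2.$$
Convexity and symmetry give $f_0+q_i\in\mathcal F$. Also $q_i(x_0)=0$.

The sums $c_j=\sum_{i\ge j}q_i(x_j)^2$ total at most $18g^2n$. Thus $I=\{j:c_j\le36g^2\}$ has at least $n/2$ elements. Submit $(x_j)_{j\in I}$ in order. Let $N_j$ be the expected number of appearances of $x_j$ in comparisons under $f_0$, charging a repeated item to its first index. Then $\sum_jN_j\le2Q$.

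For $i\in I$, no label of $x_i$ is accurate for both $f_0$ and $f_0+q_i$. The two laws of the interaction up to that label therefore have KL divergence at least $\frac12\ln3>\frac12$. By (8),
$$\frac12\le12\beta^2\sum_{j\in I,\,j\le i}N_jq_i(x_j)^2.$$
Summing over $i\in I$ gives $n/4\le12\beta^2\cdot36g^2\cdot2Q$. ∎

### B. Proof of Theorem V.2

Action $0$ is the reference and always has reward zero. Let $N=\lceil e^k\rceil$ and $\gamma=\epsilon/\sqrt n$. For $a\le n^2$ and $l\le N$, draw independent uniform words $\xi_{a,l}\in\{0,1\}^{n^2}$, and set
$$r_{a,l}(b)=\gamma\,\xi_{a,l}(b)+4\epsilon\mathbf 1\{b=a\},\qquad b=1,\dots,n^2.$$
Since $n^2\le e^{k/4}$, the class has at most $e^{2k}$ members. We establish two properties of the words, each with probability $1-o(1)$ as $n\to\infty$.

*Small eluder dimension.* Suppose there is an independent sequence of length $400n$. Its scale is at most $5\epsilon$, and it omits action $0$. No action or witness pair can occur three times. Hence its first half contains $100n$ distinct actions, and its second half contains $100n$ distinct witness pairs. The two words of each such pair differ on at most $25n+2\le27n$ of those actions.

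Regard the pairs as edges of a graph. A graph whose spanning forest has $s$ edges has at most $s^2$ edges. Ours therefore contains a forest with $s=\lceil10\sqrt n\rceil$ edges.

Along a fixed forest, the sums modulo two of adjacent words are independent and uniform. By Hoeffding's inequality, each has weight at most $27n$ on $100n$ fixed coordinates with probability at most $e^{-10n}$. A union bound over coordinates and forests gives probability at most
$$(n^2)^{100n}e^{4ks}e^{-10ns}\le\exp(200n\ln n-60n^{3/2})=o(1).$$

*Uniformity.* For a class of sets of VC dimension $v$ and $N$ independent samples, with probability at least $1-p$, all empirical frequencies are within $\mathcal O(\sqrt{(v+\ln(1/p))/N})$ of their probabilities [24, Section 8.3, combined with the bounded differences inequality]. Superlevel sets of quadratic polynomials in $n^2$ variables have VC dimension $\mathcal O(n^4)$. Taking $p=n^{-3}$, for every $a$ the words $(\xi_{a,l})_l$ match the uniform distribution on all these sets to within $\mathcal O(n^2/\sqrt N)=\mathcal O(e^{-k/4})$.

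Fix words with both properties, and suppose $Q<10^{-6}nk/(\beta^2\epsilon^2)$.

*The words do not reveal $a$.* Let $P_\xi$ be the law of the transcript, including the learner's randomness, under the reward $\gamma\xi$. Let $\Lambda_\xi=dP_\xi/dP_0$, where $P_0$ corresponds to fair coins. Then
$$\mathbb E_0\Lambda_\xi^2\le(1+4\beta^2\gamma^2)^Q\le e^{k/16},\qquad\text{so}\qquad\mathbb E_0(\Lambda_\xi-e^{k/8})^+\le e^{-k/16}.$$
Each comparison involves at most two bits of $\xi$. For a fixed transcript, $\ln\Lambda_\xi$ is thus a quadratic polynomial in $\xi$. Moreover,
$$\min\{\Lambda_\xi,e^{k/8}\}=\int_0^{e^{k/8}}\mathbf 1\{\Lambda_\xi>u\}\,du.$$
Let $\bar P_a$ be the average of $P_{\xi_{a,l}}$ over $l$, and let $\bar P$ be the average of $P_\xi$ over the whole cube. Uniformity gives, for every $a$,
$$\|\bar P_a-\bar P\|_1\le2e^{-k/16}+\mathcal O(e^{-k/8})=o(1).$$

*Direct search fails.* Let $\hat a$ be the most likely action of the output policy. Let $E_a$ be the event that $\hat a=a$ or that more than $200Q/n^2$ comparisons involve $a$. At most $1+n^2/100$ of these events hold at once, so some $a$ has $\bar P(E_a)\le0.01+n^{-2}$. For large $n$, some $l$ then has $P_{\xi_{a,l}}(E_a)\le0.02$.

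Stop the learner just before it exceeds $200Q/n^2$ comparisons involving $a$. The stopped transcript determines $E_a$. By (8), adding $4\epsilon$ to the reward of $a$ changes its law by KL divergence at most $96\beta^2\epsilon^2\cdot200Q/n^2<0.02$. By Pinsker's inequality, $\Pr(\hat a=a)\le0.12$ under $r_{a,l}$.

Under $r_{a,l}$, every other action is worse than $a$ by at least $3\epsilon$. An $\epsilon$-optimal policy must give $a$ probability at least $2/3$, and so must have $\hat a=a$. This contradicts the required success probability. ∎

### C. Proof of Proposition V.3

Let every transition be uniform over the states. Call each of the $n=S(H-1)$ pairs $u=(h,s)$ with $h\ge2$ a *site*. At each site, draw a good action $\nu_u$ independently and uniformly. Give it reward $\Delta=5\epsilon/(H-1)$, and set all other rewards to zero. Always playing the good action earns $5\epsilon$ with certainty.

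Let $\pi_u$ be the action distribution of the output policy conditional on visiting $u$. Its mean return is $5\epsilon\,n^{-1}\sum_u\pi_u(\nu_u)$. Success with probability $3/4$ therefore implies
$$n^{-1}\sum_u\mathbb E\,\pi_u(\nu_u)\ge3/5.$$

Let $\ell=H$ for trajectories and $\ell=1$ for triples. Each comparison involves at most $2\ell$ sites. In every run, at most $n/100$ sites are involved in more than $n^\star=200\ell Q/n$ comparisons.

Fix $u$ and the other good actions, and stop the learner just before it exceeds this count at $u$. Let $P_a$ be the law of the stopped run when $\nu_u=a$, and let $P_\varnothing$ be its law when site $u$ has no reward. Each comparison involves at most two actions at $u$, so (8) gives
$$\sum_a\mathrm{KL}(P_\varnothing\|P_a)\le12\beta^2\Delta^2n^\star.$$
By Pinsker's and Jensen's inequalities,
$$\frac1A\sum_a\mathbb E_a[\pi_u(a)\mathbf 1\{\text{not stopped}\}]\le\frac1A+\sqrt{6\beta^2\Delta^2n^\star/A}.$$
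Averaging over sites yields $3/5\le1/2+1/100+\sqrt{6\beta^2\Delta^2n^\star/A}$. Hence $Q=\Omega(SAH^3/(\ell\beta^2\epsilon^2))$. ∎
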